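# Nonnegatively Correlated Common Random Numbers Never Increase the Asymptotic Sample Size of All-pairs Ranking & Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap ranking-and-selection procedure of Lee and Nelson (2016) samples until fixed-width confidence intervals cover all pairwise differences, and it can be run with or without common random numbers (CRN). CRN are recommended because positive covariance reduces the variance of each difference. However, the sample size depends on the joint distribution of the differences, and we show that reducing their variances can increase it. We prove that this cannot happen when the starting point is independent sampling. Consider means or quantiles of a fixed number of systems, under standard regularity conditions and with exact bootstrap probabilities. As the indifference zone shrinks, the ratio of the sample sizes with and without CRN tends to a limit no larger than the largest pairwise variance ratio. The proof rests on a version of the Sudakov–Fernique inequality that compares distributions, and is valid when the dominating normal vector has independent components. If pair-specific widths are allowed, independence (up to noise shared by all systems) is the only starting point with this property. We also bound the jump-ahead step of the procedure, and give a two-stage procedure for normal outputs that uses the studentized range under an arbitrary covariance matrix.

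## 1 Introduction

Common random numbers (CRN) are the standard variance-reduction device in simulation comparisons. For two systems the case for them is complete: a positive covariance lowers the variance of the estimated difference, and the sample size needed for a confidence interval (CI) of given width falls in proportion.

Ranking and selection (R&S) usually involves more than two systems. Procedures that exploit CRN have traditionally either treated the pairs separately, through the Bonferroni inequality, or assumed a special covariance structure. The bootstrap procedure of Lee and Nelson (2016) does neither. It stops when the estimated simultaneous coverage of all pairwise CIs reaches $1-\alpha$, so its sample size responds to the entire covariance matrix. Lee and Nelson expect CRN to lower this sample size, because each difference becomes less variable, and they recommend CRN on that basis. Their experiments, which mostly induce one common correlation, agree.

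The pairwise argument has a gap. Differences that share a system are correlated even under independent sampling, and this dependence makes simultaneous coverage easier to attain. CRN can weaken the dependence while they reduce the variances. Indeed, we give an example with many systems in which raising a single covariance, with everything else fixed, raises the limiting sample size at the 95% level by more than 14%.

In this paper we ask whether turning CRN on can have the same effect. It cannot, provided that the estimators have nonnegative asymptotic covariances. No pattern is required of these covariances, and the marginal variances, the number of systems and the confidence level are arbitrary. More precisely, the limiting sample size falls by at least the factor achieved for the *least* improved pair. This follows from a new inequality for normal vectors (Theorem 1). We also identify all starting points from which smaller pairwise variances guarantee a smaller sample size for every choice of pair-specific widths (Theorem 2).

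Our statements about the bootstrap are limits as the indifference-zone parameter goes to zero, with a fixed number of systems and no Monte Carlo error in the bootstrap probabilities. The inequality itself is exact, and so is the two-stage procedure that we derive from it for normal outputs.

Section 2 reviews related work, and Section 3 defines the two procedures being compared. Section 4 contains the main results, and Section 5 shows how far they extend. Sections 6–7 give applications and an illustration, and Section 8 concludes. Proofs are in the Appendix.

## 2 Background

For a $k\times k$ covariance matrix $\Sigma=(\sigma_{ij})$, let $\mathbf Z\sim N(0,\Sigma)$ and
$$d_{ij}(\Sigma)=\operatorname{Var}(Z_i-Z_j)=\sigma_{ii}+\sigma_{jj}-2\sigma_{ij}.$$
These variances determine the joint distribution of the differences. Given positive *widths* $\mathbf c=(c_{ij})_{i<j}$, define
$$p(\Sigma;\mathbf c)=\Pr\{|Z_i-Z_j|\le c_{ij},\ \forall i<j\}.$$
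With equal widths this is the distribution function of the range $R_\Sigma=\max_iZ_i-\min_iZ_i$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$.

The classical comparison based on the $d_{ij}$ concerns expectations.

**Theorem** (Fernique (1975); see Vitale (2000, Theorem 1)). *If $d_{ij}(\Sigma')\le d_{ij}(\Sigma)$ for all $i<j$, then $\mathrm E\,g(R_{\Sigma'})\le \mathrm E\,g(R_\Sigma)$ for every nonnegative, nondecreasing convex function $g$.*

This does not order the quantiles of the range, which are what determine sample sizes. The inequality of Slepian (1962) does order distributions, but only for one-sided maxima with equal variances, and the recent simplex comparison of Mulgund (2026) is also of that kind. Fogarty (2026) shows that upper-tail ordering of one-sided maxima can fail under Sudakov–Fernique conditions. The inequality of Šidák (1967) bounds $p(\Sigma;\mathbf c)$ below by a product over pairs. For $k\ge3$ that bound is already conservative under independence, so it cannot show that CRN never hurt.

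Tukey's conjecture for correlated means concerns widths proportional to $d_{ij}^{1/2}$. It was proved for three means by Brown (1984), and for $d_{ij}$ of the form $s_i+s_j$ by Hayter (1984, 1989). We know of no proof in general. The conjecture would imply our main comparison in the special case of equal variances under independence and equal widths. We neither use nor prove it. In simulation, Clark and Yang (1986) handle CRN by the Bonferroni inequality, and Nelson and Matejcik (1995) sharpen this under sphericity, which means that all $d_{ij}$ are equal.

Our main tool is the differentiation formula with which Royen (2014) proved the Gaussian correlation inequality; see also Latała and Matlak (2017). The closest earlier result is Royen (2015, Theorem 4). It shows that symmetric rectangle probabilities increase when correlations are raised, starting from a positive correlation matrix whose inverse has nonpositive off-diagonal entries. That theorem does not apply to the vector of all pairwise differences, whose covariance matrix is singular for $k\ge3$ and whose variances change with the correlations. We borrow its log-concavity step. The new ingredient is the formula in Lemma A.2, which shows that at independence *every* set of pairwise differences responds with the right sign.

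## 3 Procedures

Let $\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. output vectors from $k\ge2$ systems simulated with CRN. Let $F_i$ and $F_{ij}$ be their univariate and bivariate marginal distributions. The performance vector $\Theta=(\theta_1,\ldots,\theta_k)^\top$ is estimated by its sample version $\widehat\Theta_n$.

**Assumption 1.** One of the following holds, and the matrix $\Sigma$ defined in it is positive definite.

- **Means.** The $\theta_i$ are means, the outputs have finite variances, and $\Sigma=\operatorname{Cov}(\mathbf X_1)$. This case includes probabilities.
- **Quantiles.** The $\theta_i$ are $q$-quantiles, and each $F_i$ is twice continuously differentiable near $\theta_i$ with density $f_i(\theta_i)>0$. Here $\sigma_{ij}=[F_{ij}(\theta_i,\theta_j)-q^2]/[f_i(\theta_i)f_j(\theta_j)]$, where $F_{ii}(\theta_i,\theta_i)=q$.

Let $D=\operatorname{diag}(\sigma_{11},\ldots,\sigma_{kk})$, the corresponding matrix under independent sampling. Write $\widehat\theta_{ij,n}=\widehat\theta_{i,n}-\widehat\theta_{j,n}$, and use $*$ for bootstrap quantities. For an indifference-zone parameter $\delta>0$, both procedures stop at
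$$N^*=\inf\{n\ge n_0:P_n^*\ge1-\alpha\},\qquad 
P_n^*={\Pr}^*\{|\widehat\theta^*_{ij,n}-\widehat\theta_{ij,n}|\le\delta c_{ij},\ \forall i<j\}.$$

- The **procedure with CRN** resamples whole output vectors. Its stopping time is $N_C^*$.
- The **procedure without CRN** simulates the systems independently and resamples each one separately. Its stopping time is $N_I^*$.

Lee and Nelson take all $c_{ij}=1$ and select the system with the largest estimate. When the CIs cover, this system is within $\delta$ of the best. We allow general widths because the proofs need no change. Throughout, $n_0\to\infty$ and $\delta^2n_0\to0$ as $\delta\downarrow0$.

Let $G_\Sigma(x)=p(\Sigma;x\mathbf c)$. For positive definite $\Sigma$ this is a continuous, strictly increasing distribution function on $(0,\infty)$. Set $a(\Sigma)=G_\Sigma^{-1}(1-\alpha)$. As in Lee and Nelson (2016, Corollaries 2–3),
$$\delta^2N_C^*\to a(\Sigma)^2\quad\text{and}\quad\delta^2N_I^*\to a(D)^2\qquad\text{a.s.}\tag{1}$$
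Lemma A.3 gives the short argument for general widths. Our question is therefore whether $a(\Sigma)\le a(D)$.

## 4 Asymptotic Analysis

We first state the inequality for normal vectors.

**Theorem 1.** *Let $S=\operatorname{diag}(s_1,\ldots,s_k)$ with all $s_i>0$. Let $\Sigma$ be any covariance matrix, possibly singular, such that*
$$d_{ij}(\Sigma)\le s_i+s_j\quad\text{for all } i<j.\tag{2}$$
*Then for all positive widths $\mathbf c$:*

*(a) The probability $p((1-t)S+t\Sigma;\mathbf c)$ is nondecreasing in $t\in[0,1]$.*

*(b) We have $p(\Sigma;\mathbf c)\ge p(S;\mathbf c)$, with equality if and only if (2) is an equality for every pair.*

**Proof** See Appendix A.2. □

In particular, $R_\Sigma$ is stochastically smaller than $R_S$. Thus Fernique's theorem holds for all bounded nondecreasing $g$, convex or not, when the dominating vector has independent components.

To apply Theorem 1, define the largest pairwise variance ratio
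$$\rho=\max_{i<j}\frac{d_{ij}(\Sigma)}{\sigma_{ii}+\sigma_{jj}}\le2.$$

**Corollary 1.** *Under Assumption 1, fix $\alpha\in(0,1)$ and let $\delta\downarrow0$.*

*(a) For all widths,*
$$\frac{N_C^*}{N_I^*}\to\frac{a(\Sigma)^2}{a(D)^2}\le\rho\quad\text{a.s.}$$
*Equality holds if and only if all pairwise variance ratios are equal.*

*(b) The limit is at most $1$ for every choice of widths if and only if $\sigma_{ij}\ge0$ for all $i\ne j$. If in addition some $\sigma_{ij}>0$ with $i\neq j$, the limit is less than $1$ for every choice of widths.*

*(c) Suppose that all $\sigma_{ij}\ge0$, and that the stopping rule that resamples each system separately is applied to data generated with CRN. Then the simultaneous coverage of its CIs converges to $G_\Sigma(a(D))\ge1-\alpha$.*

**Proof** See Appendix A.3. □

The condition $\sigma_{ij}\ge0$ holds whenever $F_{ij}(u,v)\ge F_i(u)F_j(v)$ for all $u,v$. This is immediate for quantiles and follows from Hoeffding's covariance identity for means. It therefore holds when all outputs are nondecreasing functions of the same independent random numbers (Esary et al., 1967). Part (a) also covers badly synchronized simulations: no dependence among the systems can more than double the limiting sample size.

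**Remark.** Suppose that each replication is run with CRN with probability $t$, and independently otherwise. The limiting covariance matrix is then $(1-t)D+t\Sigma$. If all $\sigma_{ij}\ge0$, Theorem 1(a) shows that the limiting sample size is nonincreasing in $t$.

## 5 Strengthening an Existing Synchronization

A simulation that already uses CRN can often be synchronized further. One might expect the guarantee of Section 4 to apply again, but in general it does not.

**Theorem 2.** *For a positive definite $\Sigma_0$, the following are equivalent.*

*(i) $p(\Sigma;\mathbf c)\ge p(\Sigma_0;\mathbf c)$ for all widths and all covariance matrices $\Sigma$ with $d_{ij}(\Sigma)\le d_{ij}(\Sigma_0)$ for all $i<j$.*

*(ii) The same inequality holds for all widths and all positive definite $\Sigma$ obtained from $\Sigma_0$ by raising the covariance of one pair.*

*(iii) There are $s_1,\ldots,s_k\ge0$ with $d_{ij}(\Sigma_0)=s_i+s_j$ for all $i<j$.*

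**Proof** See Appendix A.4. □

Condition (iii) says that the differences are distributed like those of independent systems. Noise that is added equally to all systems does not affect it.

Theorem 2 uses unequal widths. The next result shows that the failure also occurs with equal widths, at every confidence level, and bounds its size. Take all $c_{ij}=1$. Let $\omega(\alpha)$ be the supremum of $a(\Sigma')^2/a(\Sigma)^2$ over all $k$ and all positive definite $\Sigma,\Sigma'$ with $d_{ij}(\Sigma')\le d_{ij}(\Sigma)$ for all $i<j$.

**Theorem 3.** *Let $z'=\Phi^{-1}\big((1+\sqrt{1-\alpha})/2\big)$, so that $z'>z$. Then*
$$1<\left(\frac{z+z'}{2z}\right)^2\le\omega(\alpha)\le\left(\frac{2\phi(z)}{\alpha z}\right)^2.$$
*The lower bound holds even if $\Sigma$ must have positive entries and $\Sigma'$ must be obtained from it by raising the covariance of one pair.*

**Proof** See Appendix A.5. □

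For example, $1.14<\omega(0.05)<1.43$. The lower bound is obtained as $k\to\infty$. It shows that Corollary 1 does not follow from the reduction in pairwise variances alone.

## 6 Jump-ahead and Two-stage Procedures

In this section all $c_{ij}=1$. Let $h(\beta)$ be the $\beta$ quantile of the range of $k$ independent standard normal variables, and let $\tau^2=\max_{i<j}d_{ij}(\Sigma)/2$. Theorem 1 with $S=\tau^2I$ gives, for every positive definite $\Sigma$,
$$G_\Sigma(x)\ge G_I(x/\tau),\qquad x>0.\tag{3}$$

To save computation, Lee and Nelson project the stopping time from the current sample size $N$ by
$$\widehat N=N\left(\frac{h(1-\alpha)}{h(\max\{1/k,P_N^*\})}\right)^2.$$
They derive this rule from a model with equal variances and equal correlations. Inequality (3) limits the projection when that model is wrong.

**Corollary 2.** *Under Assumption 1, consider the procedure with CRN. If $\delta^2N\to x^2\in(0,\infty)$ as $\delta\downarrow0$, then $\limsup\delta^2\widehat N\le\tau^2h(1-\alpha)^2$ a.s.*

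**Proof** See Appendix A.6. □

With equal marginal variances and nonnegative covariances, the projection therefore does not asymptotically exceed the sample size needed without CRN.

Inequality (3) also gives a finite-sample procedure in the style of Stein (1945). Let $h_\nu(\beta)$ be the $\beta$ quantile of the studentized range of $k$ means with $\nu$ degrees of freedom.

**Two-stage procedure with CRN**

1. Obtain $n_0\ge2$ output vectors. For each pair $i<j$, compute the sample variance $S_{ij}^2$ of the differences.
2. Set $N=\max\big\{n_0,\ \lceil h_{n_0-1}(1-\alpha)^2\max_{i<j}S_{ij}^2/(2\delta^2)\rceil\big\}$.
3. Obtain $N-n_0$ more vectors. Report the intervals $\bar X_{i,N}-\bar X_{j,N}\pm\delta$ and select the system with the largest sample mean.

**Corollary 3.** *If the output vectors are i.i.d. $N(\Theta,\Sigma)$ with an arbitrary unknown positive definite $\Sigma$, these intervals cover all $\theta_i-\theta_j$ simultaneously with probability at least $1-\alpha$. Hence the selected system is within $\delta$ of the best with at least that probability.*

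**Proof** See Appendix A.6. □

The studentized-range constant, which is natural under sphericity, thus remains valid without that assumption when it is paired with the largest $S_{ij}^2$.

## 7 Illustration

Take $k=10$ systems with equal variances, equal widths and $\alpha=0.05$. Suppose we know only that every correlation is at least $r\ge0$. Corollary 1 bounds the limiting ratio of sample sizes by $1-r$, and the bound is attained when all correlations equal $r$. Šidák's inequality uses the constant $3.25$ in place of $h(0.95)/\sqrt2=3.16$, and gives about $1.06(1-r)$. The argument from Fernique's theorem in Theorem 3 gives about $1.42(1-r)$.

The numerical improvement is modest here, but it decides the question when $r$ is near zero. Suppose that five systems use one technology and five use another, and that random numbers can be synchronized only within each group. Then $r=0$, and neither older bound excludes a loss from CRN. Corollary 1(b) guarantees a strict gain as soon as one correlation is positive.

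## 8 Conclusions

We have shown that CRN with nonnegative covariances never increase the limiting sample size of all-pairs bootstrap R&S for means or quantiles. The saving is at least that of the least improved pair. The guarantee depends on starting from independent sampling, and further synchronization can raise the sample size.

Two questions remain open. The first is the exact value of $\omega(\alpha)$. The second is whether the jump-ahead projection can overshoot the limiting stopping time itself. Corollary 2 compares it only with an upper bound on that time. Ruling out overshoot from every $\beta<1-\alpha$ amounts to showing that $G_\Sigma^{-1}(\beta)/h(\beta)$ is nondecreasing in $\beta$, which we have not proved.

## A Appendix

### A.1 Auxiliary Results

The first lemma is the argument of Royen (2014). We include a proof that allows singular matrices.

**Lemma A.1.** *Let $\Gamma_0,\Gamma_1$ be $m\times m$ covariance matrices, let $\Gamma_t=(1-t)\Gamma_0+t\Gamma_1$, and let $\xi_t\sim N(0,\Gamma_t)$. Suppose that every principal minor of $\Gamma_t$ is nonincreasing on $[0,1]$. Then for positive $c_1,\ldots,c_m$, the probability $\Pr\{|\xi_{t,e}|\le c_e,\ \forall e\}$ is nondecreasing in $t$.*

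**Proof** For $J\subseteq\{1,\ldots,m\}$, let $\Delta_J(t)$ be the principal minor indexed by $J$, with $\Delta_\emptyset=1$. Let $\xi_t^2$ be the vector of squared components, and let $Q_t$ be the sum of three independent copies of $\xi_t^2$. For $\lambda\in[0,\infty)^m$, put
$$L_t=\det\big(I+2\operatorname{diag}(\lambda)\Gamma_t\big)=\sum_J\Delta_J(t)\prod_{e\in J}2\lambda_e.$$
Then $\mathrm E\exp(-\lambda^\top\xi_t^2)=L_t^{-1/2}$ and $\mathrm E\exp(-\lambda^\top Q_t)=L_t^{-3/2}$. Differentiating the first identity and using the second gives, for $g(u)=\exp(-\lambda^\top u)$,
$$\frac{d}{dt}\,\mathrm E\,g(\xi_t^2)=-\frac12\sum_J\Delta_J'(t)\,\mathrm E\big[(-2)^{|J|}\,\partial_Jg(Q_t)\big],\tag{A.1}$$
where $\partial_J=\prod_{e\in J}\partial/\partial u_e$.

By linearity, (A.1) holds for $g(u)=\prod_e\pi_e(\exp(-u_e))$ whenever the $\pi_e$ are polynomials. If each $\pi_e$ is nonnegative and nondecreasing on $[0,1]$, then $(-1)^{|J|}\partial_Jg\ge0$ on $[0,\infty)^m$. Since $\Delta_J'\le0$, it follows that $\mathrm E\,g(\xi_t^2)$ is nondecreasing in $t$.

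Now take
$$\pi_e(y)=\Pr\{\mathrm{Binomial}(n,y)\ge n\exp(-c_e^2)\}.$$
This is a nondecreasing polynomial on $[0,1]$ with values in $[0,1]$. As $n\to\infty$, it tends to $\mathbf I\{y>\exp(-c_e^2)\}$ except at the threshold. Since $\Pr\{|\xi_{t,e}|=c_e\}=0$, dominated convergence completes the proof. □

Let $\mathbf e_i$ be the $i$th unit vector, and let $\mathbf A$ be the matrix with rows $(\mathbf e_i-\mathbf e_j)^\top$, $i<j$.

**Lemma A.2.** *Under the assumptions of Theorem 1, let $\Sigma_t=(1-t)S+t\Sigma$. Every principal minor of $\mathbf A\Sigma_t\mathbf A^\top$ is nonincreasing on $[0,1]$.*

**Proof** Let $J$ be a nonempty set of pairs, let $\mathbf A_J$ consist of the corresponding rows, and put $B_t=\mathbf A_J\Sigma_t\mathbf A_J^\top$. If these rows are linearly dependent, then $\det B_t=0$ for all $t$. Otherwise $B_t$ is positive definite for $t<1$.

Let $\mu_l\ge-1$ be the eigenvalues of $B_0^{-1/2}(B_1-B_0)B_0^{-1/2}$. For $0\le t<1$,
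$$\frac{d}{dt}\log\det B_t=\sum_l\frac{\mu_l}{1+t\mu_l}\le\sum_l\mu_l=\operatorname{tr}\big(M(\Sigma-S)\big),\tag{A.2}$$
where $M=\mathbf A_J^\top(\mathbf A_JS\mathbf A_J^\top)^{-1}\mathbf A_J$.

We now compute $M$. The matrix $S^{1/2}MS^{1/2}$ is the orthogonal projection whose kernel is $S^{-1/2}\ker\mathbf A_J$. With $w_i=1/s_i$, this gives
$$\mathbf x^\top M\mathbf x=\min_{\mathbf y\in\ker\mathbf A_J}\sum_iw_i(x_i-y_i)^2.$$
Regard $J$ as the edge set of a graph on $\{1,\ldots,k\}$. Then $\ker\mathbf A_J$ consists of the vectors that are constant on each connected component $C$. The minimizing constant on $C$ is the weighted mean of the $x_i$ there. Writing $w_C=\sum_{i\in C}w_i$, we obtain
$$\mathbf x^\top M\mathbf x=\sum_C\ \sum_{\substack{i<j\\ i,j\in C}}\frac{w_iw_j}{w_C}(x_i-x_j)^2.$$
Consequently,
$$\operatorname{tr}\big(M(\Sigma-S)\big)=\sum_C\ \sum_{\substack{i<j\\ i,j\in C}}\frac{w_iw_j}{w_C}\big(d_{ij}(\Sigma)-s_i-s_j\big)\le0.$$
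By (A.2), $\det B_t$ is nonincreasing on $[0,1)$, and by continuity on $[0,1]$. □

**Lemma A.3.** *Under Assumption 1, the limits (1) hold. The second limit also holds if separate resampling is applied to data generated with CRN.*

**Proof** When whole vectors are resampled, the conditional distribution of $\sqrt n(\widehat\Theta_n^*-\widehat\Theta_n)$ converges weakly to $N(0,\Sigma)$ almost surely. For means this is due to Bickel and Freedman (1981), and for quantiles it is Proposition A.1 of Lee and Nelson (2016). Under separate resampling the components are conditionally independent. The univariate results then give the limit $N(0,D)$, whatever the dependence among the systems.

Consider the first case; the second is identical with $D$ in place of $\Sigma$. By continuous mapping and Pólya's theorem,
$$\eta_n=\sup_{\delta>0}\big|P_n^*-G_\Sigma(\delta\sqrt n)\big|\to0\quad\text{a.s.}\tag{A.3}$$
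Write $a=a(\Sigma)$ and fix $0<\varepsilon<a$. For small $\delta$, every $n$ with $n_0\le n\le(a-\varepsilon)^2/\delta^2$ satisfies
$$P_n^*\le G_\Sigma(a-\varepsilon)+\sup_{l\ge n_0}\eta_l<1-\alpha.$$
Also, for small $\delta$, the integer $n=\lceil(a+\varepsilon)^2/\delta^2\rceil$ exceeds $n_0$ and has $P_n^*>1-\alpha$. Letting $\varepsilon\downarrow0$ proves the claim. □

### A.2 Proof of Theorem 1

Part (a): Apply Lemma A.1 to $\Gamma_t=\mathbf A\Sigma_t\mathbf A^\top$. Its hypothesis is Lemma A.2.

Part (b): The inequality follows from part (a). If (2) is an equality for every pair, the differences have the same distribution under $\Sigma$ and $S$, so the probabilities are equal. Otherwise, by part (a), it suffices to show that $p(\Sigma_t;\mathbf c)$ has a positive derivative at $t=0$.

Let $K=\{\mathbf y:|y_i-y_j|\le c_{ij},\ \forall i<j\}$ and $\mathbf Y\sim N(0,S)$. Differentiating the normal density shows that this derivative is $\frac12\operatorname{tr}((\Sigma-S)H)$, where
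$$H=\mathrm E\big[(S^{-1}\mathbf Y\mathbf Y^\top S^{-1}-S^{-1})\,\mathbf I\{\mathbf Y\in K\}\big].$$
The matrix $H$ is the Hessian at zero of $\boldsymbol\mu\mapsto\Pr\{\mathbf Y+\boldsymbol\mu\in K\}$. This function is unchanged when a constant is added to all components of $\boldsymbol\mu$, so the rows of $H$ sum to zero. Hence $H=-\sum_{i<j}H_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$, and
$$\frac{d}{dt}p(\Sigma_t;\mathbf c)\Big|_{t=0}=\frac12\sum_{i<j}H_{ij}\big(s_i+s_j-d_{ij}(\Sigma)\big).$$

It remains to show that $H_{ij}>0$ for $i\neq j$. Let $\mathbf V$ have the distribution of $\mathbf Y$ given $\mathbf Y\in K$. By symmetry $\mathbf V$ has mean zero, so
$$H_{ij}=\Pr\{\mathbf Y\in K\}\operatorname{Cov}(V_i,V_j)/(s_is_j).$$
The set $K$ is closed under componentwise maxima and minima, and $\mathbf Y$ has a product density. Therefore the density $f$ of $\mathbf V$ satisfies $f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)f(\mathbf y)$. By the FKG inequality (Karlin and Rinott, 1980), bounded nondecreasing functions of $\mathbf V$ are nonnegatively correlated. Thus the integrand in Hoeffding's identity,
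$$\operatorname{Cov}(V_i,V_j)=\iint\big[\Pr\{V_i>u\}\Pr\{V_j\le v\}-\Pr\{V_i>u,V_j\le v\}\big]\,du\,dv,$$
is nonnegative.

When $u-v>c_{ij}$, the joint probability is zero. Both marginal probabilities are positive, because $K$ contains a tube around the line of constant vectors. The integrand is therefore positive on a half-plane, and $H_{ij}>0$. □

### A.3 Proof of Corollary 1

Part (a): Convergence follows from (1). Condition (2) holds for $S=\rho D$, and $a(\rho D)=\sqrt\rho\,a(D)$. Theorem 1(b) gives
$$G_\Sigma\big(\sqrt\rho\,a(D)\big)\ge1-\alpha,$$
with equality exactly when all pairwise ratios equal $\rho$. The claim follows because $G_\Sigma$ is strictly increasing.

Part (b): If all $\sigma_{ij}\ge0$, then $\rho\le1$. If some off-diagonal entry is positive, then either $\rho<1$ or the ratios are not all equal. In both cases part (a) gives a limit below $1$.

Conversely, suppose that $\sigma_{ij}<0$. Set $c_{ij}=1$ and let all other widths tend to infinity. Then $a(\Sigma)^2\to d_{ij}(\Sigma)z^2$ and $a(D)^2\to(\sigma_{ii}+\sigma_{jj})z^2$. The ratio therefore exceeds $1$ for sufficiently large finite widths.

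Part (c): By Lemma A.3, the stopping time $N$ satisfies $\delta^2N\to a(D)^2$ a.s. We have $\sqrt n(\widehat\Theta_n-\Theta)\Rightarrow N(0,\Sigma)$ by the central limit theorem for means, and by Babu and Rao (1988) for quantiles. Sample means and quantiles are uniformly continuous in probability (Anscombe, 1952), so the same limit holds with $N$ in place of $n$. The coverage thus converges to $G_\Sigma(a(D))$. This is at least $G_D(a(D))=1-\alpha$ by Theorem 1. □

### A.4 Proof of Theorem 2

Clearly (i) implies (ii).

Assume (iii), and let $\Sigma$ be as in (i). Apply Theorem 1 with $S=\operatorname{diag}(s_i+\varepsilon)$ and let $\varepsilon\downarrow0$. This gives $p(\Sigma;\mathbf c)\ge p(\operatorname{diag}(s_i);\mathbf c)=p(\Sigma_0;\mathbf c)$, which is (i).

Now assume (ii). Statement (iii) is trivial for $k=2$, so let $k\ge3$. Choose two distinct pairs, give both the width $\varepsilon$, and let all other widths tend to infinity. As $\varepsilon\downarrow0$, the resulting probability is asymptotic to $2\varepsilon^2/(\pi\sqrt\Delta)$, where $\Delta>0$ is the determinant of the covariance matrix of the two differences. Hence (ii) implies that a small increase in the covariance of one pair cannot increase any such $\Delta$.

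Let $\mathbf Z\sim N(0,\Sigma_0)$, and write $\sigma_{ij}$ and $d_{ij}$ for the entries and pairwise variances of $\Sigma_0$. For distinct $i,j,l,m$ we have $\Delta=d_{ij}d_{lm}-b^2$, where
$$b=\operatorname{Cov}(Z_i-Z_j,\,Z_l-Z_m)=\sigma_{il}-\sigma_{im}-\sigma_{jl}+\sigma_{jm}.$$
Raising $\sigma_{il}$ increases $b$, and raising $\sigma_{im}$ decreases it. Neither change affects $d_{ij}$ or $d_{lm}$. If $b\ne0$, one of them would increase $\Delta$. Hence $b=0$.

For distinct $i,j,l$, put $s_i(j,l)=\operatorname{Cov}(Z_i-Z_j,Z_i-Z_l)$, so that $\Delta=d_{ij}d_{il}-s_i(j,l)^2$. Raising $\sigma_{jl}$ increases $s_i(j,l)$ and leaves $d_{ij}$ and $d_{il}$ unchanged. The same reasoning gives $s_i(j,l)\ge0$.

The quantity $s_i(j,l)$ is symmetric in $j$ and $l$. For distinct $i,j,l,m$,
$$s_i(j,l)-s_i(j,m)=\operatorname{Cov}(Z_i-Z_j,\,Z_m-Z_l)=0.$$
It therefore depends only on $i$, and we call it $s_i$. Finally, $s_i+s_j=s_i(j,l)+s_j(i,l)=d_{ij}$. □

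### A.5 Proof of Theorem 3

*Lower bound.* Let $U,V,W,W_1,\ldots,W_m$ be independent standard normal variables, and set $\varepsilon_m=z/(2\sqrt{2\log m})$. With $k=m+2$, let $\Sigma$ and $\Sigma'$ be the covariance matrices of
$$\mathbf Z=U\mathbf 1_k+\big(-\tfrac V2,\ \tfrac V2,\ \varepsilon_mW_1,\ldots,\varepsilon_mW_m\big)^\top,$$
$$\mathbf Z'=U\mathbf 1_k+\big(-\tfrac V2,\ \tfrac W2,\ \varepsilon_mW_1,\ldots,\varepsilon_mW_m\big)^\top.$$
Both matrices are positive definite and have positive entries. They differ only in the covariance of the first two components, which rises from $3/4$ to $1$.

As $m\to\infty$, $\varepsilon_m\max_jW_j\to z/2$ and $\varepsilon_m\min_jW_j\to-z/2$ in probability. Thus $R_\Sigma\to\max\{|V|,z\}$ in probability. Since $\Pr\{|V|\le z+\eta\}>1-\alpha$ for every $\eta>0$, we get $\limsup a(\Sigma)\le z$.

Comparing each of the first two components of $\mathbf Z'$ with the opposite extreme of the other $m$ gives
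$$R_{\Sigma'}\ge\tfrac12\big(z+\max\{|V|,|W|\}\big)-o_p(1).$$
The $1-\alpha$ quantile of $\max\{|V|,|W|\}$ is $z'$. Hence $\liminf a(\Sigma')\ge(z+z')/2$.

*Upper bound.* Let $\Sigma,\Sigma'$ be any admissible pair, and write $a=a(\Sigma)$ and $a'=a(\Sigma')$. We use the S-inequality of Latała and Oleszkiewicz (1999). It states that if a closed symmetric convex set has centered Gaussian measure $\Pr\{|V|\le z\}$, then its dilation by $t\ge1$ has measure at least $\Pr\{|V|\le tz\}$. In particular,
$$\Pr\{R_\Sigma>ta\}\le\Pr\{|V|>tz\},\qquad t\ge1.$$
Combining this with Fernique's theorem for $g(x)=(x-a)_+$ gives
$$\alpha(a'-a)\le\mathrm E(R_{\Sigma'}-a)_+\le\mathrm E(R_\Sigma-a)_+\le\frac az\,\mathrm E(|V|-z)_+=\frac az\big(2\phi(z)-\alpha z\big).$$
Therefore $a'/a\le2\phi(z)/(\alpha z)$. □

### A.6 Proofs of Corollaries 2 and 3

For Corollary 2, (A.3) gives $P_N^*\to G_\Sigma(x)$ a.s. Since $h=G_I^{-1}$, inequality (3) gives $h(G_\Sigma(x))\ge x/\tau$. Taking the maximum with $1/k$ can only increase the argument of $h$. Hence
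$$\limsup\delta^2\widehat N\le\frac{x^2h(1-\alpha)^2}{(x/\tau)^2}=\tau^2h(1-\alpha)^2.$$

For Corollary 3, note that $N$ is a function of the first-stage sample covariance matrix. That matrix is independent of the first-stage mean and of all later observations. Conditionally on it, $\bar{\mathbf X}_N-\Theta\sim N(0,\Sigma/N)$, so the coverage is $\mathrm E\,G_\Sigma(\delta\sqrt N)$.

Let $\nu=n_0-1$, and fix a pair $(i,j)$ with $d_{ij}(\Sigma)=2\tau^2$. Then $T^2=S_{ij}^2/(2\tau^2)$ has the distribution of $\chi^2_\nu/\nu$. Step 2 ensures that $\delta\sqrt N/\tau\ge h_\nu(1-\alpha)T$. By (3) and the definition of the studentized range,
$$\mathrm E\,G_\Sigma(\delta\sqrt N)\ge\mathrm E\,G_I\big(h_\nu(1-\alpha)T\big)=1-\alpha.$$
When all the intervals cover, the system $l$ with the largest sample mean satisfies $\theta_l-\theta_j\ge\bar X_{l,N}-\bar X_{j,N}-\delta\ge-\delta$ for every $j$. □
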